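# BEYOND PERFECT PROPOSALS: EXACT LIMITS OF BASE-ANCHORED ACCELERATION WITH STALE GRADIENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A base anchor lets a server alter each stale gradient step by at most a fraction $\Gamma$ of its length. Existing analyses bound the harm such corrections can do. We determine how much they can help, for quadratic objectives with exact gradients and delay at most $\tau$. Proposing the minimizer itself at every update does not accelerate: it only multiplies the smallest effective curvature by $1+\Gamma$. Better proposals move the error into directions that the base step removes quickly. The optimal linear factor corresponds to curvature $(1+\Gamma)\lambda_p$, where $\lambda_p$ is the last Hessian eigenvalue before the first gap of ratio $(1+\Gamma)/(1-\Gamma)$. Without such gaps, every fixed $\Gamma>0$ permits complexity of order $(\tau+1)(\kappa+\sqrt\kappa\log(1/\epsilon))$, apart from a logarithmic start-up term, and this order is optimal. On power-law spectra where gradient descent has loss exponent $\zeta>1$ and unconstrained methods have $2\zeta$, the optimal exponent under the budget $\Gamma(k+1)^{-\beta}$ is exactly $\max\{\zeta,\,2\zeta-1-2\beta\}$.

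## 1 INTRODUCTION

An asynchronous server receives gradients evaluated at outdated models. History-Enhanced Residual Acceleration (HERA; Anonymous, 2027) combines these arrivals into a proposal $y_k$. It then moves the base candidate toward $y_k$ by at most $\Gamma$ times the length of the base step. This *anchor* makes the method safe, and the global analysis of HERA accordingly charges the correction as an error. Its local analysis credits the correction when the proposal is closer to the minimizer than the base candidate.

Neither analysis shows that the anchor leaves room for a faster rate, and there is reason to doubt it. Momentum and long-step methods accelerate by taking steps far longer than a gradient step. An anchored step with $\Gamma=0.01$ agrees with the gradient step to within one percent. We therefore ask:

*How fast can a base-anchored method converge when its proposals are chosen as well as possible?*

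The answer depends on the gaps in the Hessian spectrum. Small corrections can pass the error from one eigendirection to a nearby one, and repeating this carries the error to high curvature. The base steps then remove it quickly. A sufficiently wide gap stops the process, whatever the server knows.

**Related work.** Without delay, the anchor is the deviation constraint that Banert et al. (2021) use to safeguard learned optimizers. It is also the relative-error model of de Klerk et al. (2016) and Vernimmen & Glineur (2025). Their guarantees hold for every admissible correction, so they cannot improve on gradient descent. Martin & Furieri (2024) represent convergent algorithms as gradient descent plus a square-summable term, which need not be small relative to the gradient. We know of no earlier result on the best rate inside a relative budget.

Without an anchor, acceleration is well understood. Full-memory Anderson mixing is essentially GMRES (Walker & Ni, 2011), and Lerman & Zhang (2026) study finite windows. Arjevani et al. (2020) analyze delayed gradient descent on quadratics and prove a $\tau\sqrt\kappa\log(1/\epsilon)$ lower bound for span methods. Gürbüzbalaban et al. (2026) design momentum for delayed gradients. Velikanov & Yarotsky (2022) give tight power-law exponents and survey their history.

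Two of our ideas come from inertial manifolds; see Zelik (2013) for a survey. Weighted $L^2$ estimates give sharp spectral gap conditions there (Miklavčič, 1991). When gaps are absent, transfer between neighboring modes produces very fast decay (Eden et al., 2011). Here the transfer must use stale gradients only, obey a relative budget, and finish in optimal time.

**Contributions.**

- We find the exact optimal linear factor under an anchor, and show that perfect proposals can miss it by a wide margin.
- We give an anchored history method with accelerated, dimension-free complexity under arbitrary bounded delays, together with a matching lower bound.
- We find the exact trade-off between anchor decay and the convergence exponent on power-law spectra.

**Notation.** Vectors lie in a real Hilbert space. The operator $A$ is self-adjoint and injective, with $0\preceq A\preceq LI$, and $\Pi_S$ is its spectral projection onto $S$. When $\mathrm{spec}(A)\subset[\mu,L]$ with $\mu>0$, we put $\kappa=L/\mu$.

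## 2 FROM BASE-ANCHORED ACCEPTANCE TO EFFECTIVE CURVATURE

### 2.1 ANCHORED HISTORY TRAJECTORIES

Let $f(x)=\frac12\langle x,Ax\rangle$. Placing the minimizer at zero only simplifies notation, since all our rules are translation invariant. Arrival $k$ supplies a snapshot index $s_k$ and the residual $r_k=-\eta Ax_{s_k}$. Its base candidate is $b_k=x_k+r_k$. Throughout,
$$\max\{0,k-\tau\}\le s_k\le k,\qquad 0<\eta L(\tau+1)\le\tfrac18,\qquad 0<\Gamma<1. \tag{1}$$
The delay is *constant* if $s_k=\max\{0,k-\tau\}$. A trajectory is *anchored* if
$$x_{k+1}=b_k+e_k,\qquad \|e_k\|\le\Gamma_k\|r_k\|, \tag{2}$$
where $\Gamma_k=\Gamma$ unless stated otherwise. It is a *history trajectory* if
$$x_{k+1}\in\mathrm{aff}\{x_0,b_0,\dots,b_k\}=x_0+\mathrm{span}\{r_0,\dots,r_k\}.$$
A *history rule* chooses such points using only the arrivals so far and the stated problem constants.

This is HERA's update with a full window and free affine coefficients. Its additional acceptance tests cause no difficulty. For example, its CIFAR configuration commits the step $0.8r_k+0.2d_k$, subject to $\|d_k\|\le\|r_k\|$ and $\langle d_k,r_k\rangle>0$. Taking $d_k=r_k/2+5e_k$ realizes any anchored trajectory with stepsize $0.9\eta$ and $\Gamma<1/9$.

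### 2.2 PERFECT PROPOSALS DO NOT ACCELERATE

For $0<\ell\le2L$, let $\vartheta(\ell)$ be the root in $[\tau/(\tau+1),1]$ of
$$\vartheta^\tau(1-\vartheta)=\eta\ell.$$
Under constant delay, this is the convergence factor of the base method on a scalar quadratic of curvature $\ell$. It satisfies $\eta\ell\le1-\vartheta(\ell)\le2\eta\ell$ (Lemma A.1). A trajectory with factor $\vartheta(\ell)$ has *effective curvature* $\ell$.

In $\mathbb R^d$, let $\lambda_1<\dots<\lambda_m$ be the distinct eigenvalues of $A$. Call $x_0$ *generic* if it has a nonzero component in every eigenspace. From such a point, the base method has effective curvature $\lambda_1$.

**Proposition 2.1.** *Let the delay be constant and $x_0\in\mathbb R^d$ generic. Suppose every proposal is the minimizer, so that $x_{k+1}=\rho_kb_k$ with $\rho_k\in[0,1]$, and suppose (2) holds. Then*
$$\liminf_{k\to\infty}\|x_k\|^{1/k}\ge\vartheta\big((1+\Gamma)\lambda_1\big),$$
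*with equality if every update uses its full budget.*

With the full budget, this proposal minimizes $\|x_{k+1}\|$ over all anchored steps. However, it leaves the error in the flattest direction. The gradient is smallest there, and so is the next budget.

## 3 LADDER STEERING

We write the iterate as $x_k=c_k+a_kv_k$. The *center* $c_k$ is an accurate estimate of the minimizer. The *carrier* $a_kv_k$ is a much larger error, whose gradient supplies the budget for moving the center. The same budget slowly turns $v_k$ toward higher curvature.

### 3.1 WHAT THE HISTORY REVEALS

The base trajectory is $z_k=P_k(A)x_0$, where $P_0=1$ and $P_{k+1}=P_k-\eta\lambda P_{s_k}$. Define
$$D_k=\deg P_k,\qquad n_k=\Big\lfloor\frac{k}{2(\tau+1)}\Big\rfloor,\qquad \mathcal K_n=\mathrm{span}\{A^ix_0:1\le i\le n\},$$
and let $\widetilde P_k$ collect the terms of $P_k$ of degree at most $n_k$.

Lemma A.4 shows that the server can realize $x_k=Q_k(A)x_0$ for any polynomials with $Q_k(0)=1$ and $\deg Q_k=D_k$. It then also knows how $A$ acts on $\mathcal K_{n_k}$. Let $V_k$ be the degree-$n_k$ Chebyshev polynomial of $[\mu,L]$, normalized by $V_k(0)=1$. Our center is
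$$c_k=(V_k+P_k-\widetilde P_k)(A)x_0. \tag{3}$$
The term $P_k-\widetilde P_k$ is exponentially small. Its purpose is to keep the history span growing.

### 3.2 RUNGS AND STAGES

A *$(\gamma,\ell)$-rung* is a unit vector $v$ with $\|(A-\ell)v\|\le\gamma\|Av\|$. Fix $0<\gamma<\Gamma$ and levels $\mu\le\ell^{(0)}\le\bar\ell\le L$, and put
$$\delta=\min\{\gamma,(\Gamma-\gamma)/11\},\qquad \ell^{(i+1)}=\min\{(1+\delta)\ell^{(i)},\bar\ell\}.$$
Let $n\ge1$ be the first positive index with $\ell^{(n)}=\bar\ell$. Take a $(\delta,\ell^{(0)})$-rung $v^{(0)}$ and $(\gamma,\ell^{(i)})$-rungs $v^{(i)}$ for $1\le i\le n$. Choose the signs of $v^{(1)},\dots,v^{(n)}$ successively so that $B_i(v^{(i)},v^{(i+1)})\ge0$, where
$$B_i(u,u')=(\gamma+3\delta)^2\langle Au,Au'\rangle-\langle(A-\ell^{(i)})u,(A-\ell^{(i)})u'\rangle.$$

Stages $0,\dots,n-1$ run consecutively from an update $k_0$. Stage $i$ lasts $\lceil10/(\delta^2\eta\ell^{(i)})\rceil$ updates. During it, $\ell_k=\ell^{(i)}$ and $v_k$ moves at constant speed along the segment from $v^{(i)}$ to $v^{(i+1)}$. The pair $(v_k,\ell_k)$ equals $(v^{(0)},\ell^{(0)})$ before the stages and $(v^{(n)},\bar\ell)$ after them. The amplitude is a positive solution of
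$$a_{k+1}=a_k-\eta\ell_{s_k}a_{s_k},\qquad k\ge0. \tag{4}$$

**Proposition 3.1.** *Let $\mathrm{spec}(A)\subset[\mu,L]$. Suppose $x_k=z_k$ for $k\le k_0$ and $x_k=c_k+a_kv_k$ for $k\ge k_0$, where the $c_k$ are any vectors with $\|c_k\|\le\delta^2\eta\mu a_k/4$. Then the trajectory is anchored.*

**Algorithm 1** Ladder steering

Input: $\mu,L,\tau,\eta,\gamma,\Gamma$, and a waiting time $k_1$. Set $\bar\ell=\sqrt{\mu L}$.

1. Commit base candidates until the first $k_0\ge k_1$ at which $w=x_{k_0}-c_{k_0}$ is nonzero and $v^{(0)}=w/\|w\|$ is a $(\delta,\ell^{(0)})$-rung for some $\ell^{(0)}\in[\mu,\bar\ell]$.
2. For $1\le i\le n$, let $v^{(i)}$ minimize $\|(A-\ell^{(i)})v\|/\|Av\|$ over unit vectors of $\mathcal K_{n_{k_0}}$.
3. Form the stages, and scale (4) so that $a_{k_0}=\|w\|$.
4. For $k\ge k_0$, commit $x_{k+1}=c_{k+1}+a_{k+1}v_{k+1}$, with the center (3).

Step 2 is a variant of refined Ritz extraction (Jia, 1997). The vector $w$ and all rungs lie in $\mathcal K_{n_{k_0}}$, so each iterate has a polynomial of degree exactly $D_k$. Algorithm 1 is therefore a history rule.

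## 4 CONVERGENCE ANALYSIS

### 4.1 THE OPTIMAL LINEAR FACTOR

In $\mathbb R^d$, set $\lambda_{m+1}=\infty$ and define
$$p=\min\Big\{i:\ \frac{\lambda_{i+1}}{\lambda_i}\ge\frac{1+\Gamma}{1-\Gamma}\Big\},\qquad \ell_\Gamma=(1+\Gamma)\lambda_p.$$

**Theorem 4.1.** *Let the delay be constant.*

*(i) An anchored history rule achieves $\lim_k\|x_k\|^{1/k}=\vartheta(\ell_\Gamma)$ from every generic $x_0$.*

*(ii) Suppose the inequality defining $p$ is strict. There is a nonempty open cone of starting points from which every anchored trajectory satisfies $\limsup_k\|x_k\|^{1/k}\ge\vartheta(\ell_\Gamma)$. This includes corrections chosen with full knowledge of $f$.*

For example, take $\lambda_i=1.2^{\,i-1}$ for $i\le51$. At $\Gamma=0.09$, the optimal effective curvature is $1.09$. At $\Gamma=0.10$, it is about $10^4$, while perfect proposals achieve $1.10$.

**Corollary 4.1.** *Let $F$ be $L$-smooth, strongly convex, and twice differentiable at its minimizer $0$, with Hessian $A$ as in part (ii). For each $\epsilon>0$, both parts hold for $F$ and starting points sufficiently near $0$, with factors within $\epsilon$ of $\vartheta(\ell_\Gamma)$. In part (i), the corrections may depend on $F$.*

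### 4.2 DIMENSION-FREE COMPLEXITY

**Assumption 4.1.** *The spectrum lies in $[\mu,L]$. For some $\gamma_0\in(0,\Gamma)$ and $\omega\in(0,1]$,*
$$\|\Pi_{\{\lambda:\,|\lambda-\ell|\le\gamma_0\lambda\}}x_0\|\ge\omega\|x_0\|\qquad\text{for all }\ell\in[\mu,\sqrt{\mu L}].$$

For fixed $\gamma_0$, this requires only $O(1+\log\kappa)$ suitably spaced eigenvalues.

**Theorem 4.2.** *(i) Let Assumption 4.1 hold and $\eta=1/(8L(\tau+1))$. There is an anchored history rule such that, for every delay sequence and every $\epsilon\in(0,1/2]$, we have $\|x_k\|\le\epsilon\|x_0\|$ whenever*
$$k\ge C(\tau+1)\Big(\kappa+\sqrt\kappa\log\frac{\tau+1}{\omega\epsilon}\Big).$$
*The constant $C$ depends only on $\gamma_0$ and $\Gamma$.*

*(ii) For $\kappa\ge4$, some instance satisfies Assumption 4.1 with $\omega=\sqrt{\gamma_0/2}/\kappa$ and has the following property. Under constant delay, any anchored history trajectory with $\|x_k\|\le\epsilon\|x_0\|$ and $\epsilon\le1/2$ has*
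$$k\ge c(\tau+1)\big(\kappa+\sqrt\kappa\log(1/\epsilon)\big),$$
*where $c>0$ is universal.*

For this $\omega$, the bounds match whenever $\log(\tau+1)=O(\sqrt\kappa+\log(1/\epsilon))$. The base method needs order $(\tau+1)\kappa\log(1/\epsilon)$ updates on the same instance. Thus the anchor costs one initial period of order $(\tau+1)\kappa$, after which convergence is as fast, up to constants, as the worst-case rate of the best unconstrained span method.

### 4.3 POWER-LAW SPECTRA AND DECAYING ANCHORS

**Assumption 4.2.** *For some $\nu,c_1,c_2>0$, we have $c_1\lambda^\nu\le\|\Pi_{[0,\lambda]}x_0\|\le c_2\lambda^\nu$ for all $\lambda\in(0,L]$.*

With $\zeta=2\nu+1$, gradient descent has loss of order $k^{-\zeta}$. The optimal unconstrained order is $k^{-2\zeta}$ (Velikanov & Yarotsky, 2022).

**Theorem 4.3.** *Let $\Gamma_k=\Gamma(k+1)^{-\beta}$ with $\beta\ge0$, and put $\alpha=\max\{\nu,2\nu-\beta\}$.*

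*(i) Under Assumption 4.2, an anchored history rule achieves, for every delay sequence,*
$$\|x_k\|=O(k^{-\alpha}),\qquad f(x_k)=O(k^{-2\alpha-1}).$$

*(ii) On some instance satisfying Assumption 4.2, every anchored history trajectory has*
$$\limsup_{k\to\infty}k^{2\alpha+1}f(x_k)>0.$$

Any fixed anchor therefore attains the unconstrained distance rate $k^{-2\nu}$ and loses exactly one power of $k$ in the loss. When $\nu>1$, even summable budgets can improve the exponent of gradient descent.

## 5 CONCLUSION

A base anchor of any positive size is compatible with acceleration on quadratics whose spectrum is dense enough. The first wide spectral gap fixes the optimal linear factor, and the decay of the budget fixes the optimal power-law exponent. Closeness of a proposal to the minimizer does not predict the long-run rate, because each correction also changes the budgets available later.

## A AUXILIARY ESTIMATES

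Write $u_k=x_{k+1}-x_k$. Indices are nonnegative unless stated otherwise. By (1), $(1-4\eta L)^\tau\ge1/2$.

**Lemma A.1.** *Let $a_0>0$ and $a_{k+1}=a_k-\eta\ell'_ka_{s_k}$, and put $t_k=a_{k+1}/a_k$.*

*(a) If $0\le\ell'_k\le2L$ for all $k$, then $a_k>0$ and $e^{-3\eta\ell'_k}\le1-2\eta\ell'_k\le t_k\le1-\eta\ell'_k$.*

*(b) Let the delay be constant, all $t_k\in[1-4\eta L,1]$, and $0<\ell\le2L$. If $\limsup\ell'_k\le\ell$, then $\liminf t_k\ge\vartheta(\ell)$. If $\ell'_k\to\ell$, then $t_k\to\vartheta(\ell)$.*

*Proof.* If (a) holds before $k$, then $1\le a_{s_k}/a_k\le(1-4\eta L)^{-\tau}\le2$. This gives (a) at $k$.

For (b), we have $(1-t_k)t_{k-1}\cdots t_{k-\tau}=\eta\ell'_k$ for $k\ge\tau$. Let $t_-$ and $t_+$ be the lower and upper limits of $t_k$. Passing to subsequences gives
$$(1-t_-)t_-^\tau\le\eta\limsup\ell'_k,\qquad (1-t_+)t_+^\tau\ge\eta\liminf\ell'_k.$$
The function $(1-t)t^\tau$ is strictly decreasing on $[\tau/(\tau+1),1]$, which contains $t_\pm$. □

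**Lemma A.2.** *Let $\rho_k\in[\rho_-,1]$, where $\rho_-=(1-4\eta L)/(1-2\eta L)$. Define $P^\rho_0=1$ and $P^\rho_{k+1}=\rho_k(P^\rho_k-\eta\lambda P^\rho_{s_k})$. For $k-\tau\le j\le k$, put $\phi_{j,k}=P^\rho_j/P^\rho_k$, and let $\xi_k=\lambda\phi_{s_k,k}$. On $[0,L]$,*
$$P^\rho_k>0,\qquad 1\le\phi_{j,k}\le2,\qquad 0\le\phi_{j,k}'\le2/L,\qquad 1\le\xi_k'\le4.$$
*Moreover, $P^\rho_k(\lambda')/P^\rho_k(\lambda)\le(1-\eta(\lambda'-\lambda))^k$ for $\lambda<\lambda'$.*

*Proof.* We have $P^\rho_{i+1}=\rho_i(1-\eta\xi_i)P^\rho_i$. If the claims hold before $k$, each factor with $i<k$ lies in $[1-4\eta L,1]$. Hence $1\le\phi_{j,k}\le2$ and
$$0\le\phi_{j,k}'=\phi_{j,k}\sum_{i=j}^{k-1}\frac{\eta\xi_i'}{1-\eta\xi_i}\le\frac{32}{3}\tau\eta\le\frac2L.$$
Therefore $\xi_k'=\phi_{s_k,k}+\lambda\phi_{s_k,k}'\in[1,4]$. The last claim follows factor by factor from $\xi_i'\ge1$. □

Taking $\rho_k=1$ gives these bounds for $P_k$. Lemma A.1 also gives $e^{-3\eta\lambda k}\le P_k(\lambda)\le e^{-\eta\lambda k}$.

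**Lemma A.3.** *Let $\mathrm{spec}(A)\subset[\mu,L]$, $x_0\ne0$, and $\hat\ell_k=\langle z_k,Az_k\rangle/\|z_k\|^2$. Then*
$$\sum_{k\ge0}\frac{\|(A-\hat\ell_k)z_k\|^2}{\|Az_k\|^2}\le\frac1{\eta\mu}.$$

*Proof.* Let $\theta$ be the angle between $z_k$ and $Az_k$, so that the summand is $\sin^2\theta$. Take expectations under the probability measure proportional to $\lambda\,d\|\Pi_{[0,\lambda]}z_k\|^2$. Then
$$\mathbb E\lambda^{-1}=1/\hat\ell_k,\qquad \mathrm{Cov}(\lambda^{-1},-\lambda)=\mathbb E\lambda\,\mathbb E\lambda^{-1}-1=\tan^2\theta.$$
The function $g=(1-\eta\xi_k)^2$ satisfies $0<g\le1$ and $g'\le-\eta$. Thus $g+\eta\lambda$ and $\lambda^{-1}$ are both nonincreasing and have nonnegative covariance. It follows that
$$\frac1{\hat\ell_{k+1}}-\frac1{\hat\ell_k}=\frac{\mathrm{Cov}(\lambda^{-1},g)}{\mathbb Eg}\ge\eta\tan^2\theta.$$
Sum over $k$ and use $\hat\ell_k\ge\mu$. □

**Lemma A.4.** *(a) We have $k/(\tau+1)\le D_k\le k$. Under constant delay, $D_k=\lceil k/(\tau+1)\rceil$.*

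*(b) Every history trajectory has $x_k=Q_k(A)x_0$ with $Q_k(0)=1$ and $\deg Q_k\le D_k$.*

*(c) Suppose the server knows $Q_0,\dots,Q_k$ and $\deg Q_j=D_j$ for all $j\le k$. After arrival $k$, it can express each $A^ix_0$ with $1\le i\le D_{k+1}$ as a combination of $r_0,\dots,r_k$.*

*(d) On $[0,L]$, we have $|P_k-\widetilde P_k|\le e^{-k/(6(\tau+1))}$.*

*Proof.* By induction, the coefficient of $(-\eta\lambda)^i$ in $P_k$ lies in $[0,\binom ki]$. There is no cancellation, so $D_{k+1}=\max\{D_k,D_{s_k}+1\}$. Parts (a) and (b) follow by induction.

The degree $D_j$ rises by at most one per update. When $D_j=i-1$ and $D_{j+1}=i$, the polynomial $-\eta\lambda Q_{s_j}$ representing $r_j$ has degree exactly $i$. A triangular solve proves (c).

For (d), put $y=k/(\tau+1)$. The omitted terms total at most
$$\sum_{i>y/2}\frac{(y/8)^i}{i!}\le4^{-y/2}e^{y/2}\le e^{-y/6}.\qquad\square$$

**Lemma A.5.** *Every anchored trajectory satisfies $\sum_{j\ge k}\|u_j\|^2\le3\eta\bar f_k$, where $\bar f_k=\max_{k-2\tau\le j\le k}f(x_j)$.*

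*Proof.* From $\|u_j-r_j\|\le\|r_j\|$ we obtain $\langle\nabla f(x_{s_j}),u_j\rangle\le-\|u_j\|^2/(2\eta)$. As in the analysis of HERA, smoothness and Young's inequality give
$$f(x_{j+1})-f(x_j)\le-\Big(\frac1{2\eta}-\frac{L(\tau+1)}2\Big)\|u_j\|^2+\frac L2\sum_{i=j-\tau}^{j-1}\|u_i\|^2.$$
Summing and using (1), we find
$$f(x_{J+1})+\frac3{8\eta}\sum_{j=k}^J\|u_j\|^2\le f(x_k)+\frac{L\tau}2\sum_{i=k-\tau}^{k-1}\|u_i\|^2. \tag{5}$$
Since $\|u_i\|^2\le4\|r_i\|^2\le8\eta^2Lf(x_{s_i})$, the right side is at most $17\bar f_k/16$. □

## B PROOFS OF THE LINEAR-RATE RESULTS

### B.1 Proof of Proposition 2.1

We have $x_k=P^\rho_k(A)x_0$. Suppose $\rho_j\ge\rho_-$ for $j<k$. Lemma A.2 gives $\|r_k\|\le2\eta L\|x_k\|$ and $\|b_k\|\ge(1-2\eta L)\|x_k\|>0$. The anchor $(1-\rho_k)\|b_k\|\le\Gamma\|r_k\|$ then forces $\rho_k\ge\rho_-$. Hence Lemma A.2 applies at every update.

Put $a_k=P^\rho_k(\lambda_1)$. That lemma gives $x_k/a_k\to\Pi_{\{\lambda_1\}}x_0\ne0$, so the anchor becomes
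$$(1-\rho_k)(a_k-\eta\lambda_1a_{s_k})\le(\Gamma+o(1))\eta\lambda_1a_{s_k}.$$
Therefore $a_k-a_{k+1}\le(1+\Gamma+o(1))\eta\lambda_1a_{s_k}$, with equality when the full budget is used. Apply Lemma A.1(b). □

### B.2 Proof of Proposition 3.1

Fix a stage $i$ and write $\ell=\ell^{(i)}$. Each endpoint $v$ of its segment has $\|Av\|\ge\ell/2$ and
$$\|(A-\ell)v\|\le\gamma\|Av\|+\delta\ell\le(\gamma+2\delta)\|Av\|.$$
Thus $B_i(v,v)\ge\delta^2\ell^2$. The choice of signs gives $B_i(u,u)\ge\delta^2\ell^2/2$ along the whole segment. Consequently, for all $k$,
$$\|(A-\ell_k)v_k\|\le(\gamma+3\delta)\|Av_k\|,\qquad \|Av_k\|\ge\frac{\delta\ell_k}2,\qquad \|v_{k+1}-v_k\|\le\frac{\delta^2\eta\ell_k}5. \tag{6}$$

Fix $k\ge k_0$. Put $s=s_k$, $X_j=a_jv_j$, and $W=\eta\|AX_s\|$, so that $W\ge\delta\eta\ell_sa_s/2$. By (4),
$$X_{k+1}-X_k+\eta AX_s=a_{k+1}(v_{k+1}-v_k)+\eta\ell_sa_s(v_s-v_k)+\eta a_s(A-\ell_s)v_s.$$
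The amplitudes decrease. Each stage lasts more than $\tau$ updates, so $\ell_k\le2\ell_s$. By (6), the first two terms have total norm at most $(\frac25+\frac1{40})\delta^2\eta\ell_sa_s\le\delta W$. The whole expression therefore has norm at most $(\gamma+4\delta)W$. The hypothesis on the centers also gives $\|c_{k+1}-c_k\|\le\delta W$.

We next show that
$$\eta\|A(x_s-X_s)\|\le3\delta W. \tag{7}$$
For $s\ge k_0$, this follows from $x_s-X_s=c_s$. For $s<k_0$, let $\phi=P_s/P_{k_0}$. Then $x_s=\phi(A)(X_{k_0}+c_{k_0})$ and $X_s=\phi(\ell^{(0)})X_{k_0}$. Lemma A.2 gives $\lambda|\phi(\lambda)-\phi(\ell^{(0)})|\le2|\lambda-\ell^{(0)}|$. Since $v^{(0)}$ is a $(\delta,\ell^{(0)})$-rung, the left side of (7) is at most
$$2\delta\eta\|AX_{k_0}\|+2\eta L\|c_{k_0}\|\le3\delta W.$$

Together these bounds give $\|e_k\|\le(\gamma+8\delta)W$ and $\|r_k\|\ge(1-3\delta)W$. The anchor holds because $\gamma+8\delta\le\Gamma-3\delta\le\Gamma(1-3\delta)$. □

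### B.3 Proof of Theorem 4.1

**Part (i).** Run the base method until $D_k>d$. The space $\mathcal K_d$ is invariant under $A$ and contains $x_0$. By Lemma A.4, the residuals span this space and the server knows $A$ on it. It can therefore compute the minimizer and an eigenvector in $\mathcal K_d$ for each $\lambda_i$. It can also commit any point of $\mathcal K_d$ from then on.

Choose $\gamma\in(0,\Gamma)$ with $\lambda_{i+1}/\lambda_i\le(1+\gamma)/(1-\gamma)$ for all $i<p$. The intervals $[(1-\gamma)\lambda_i,(1+\gamma)\lambda_i]$ cover $[\lambda_1,\lambda_p]$. Hence every level in that range has an eigenvector as a rung.

By Lemma A.2, $z_k/\|z_k\|$ converges to an eigenvector for $\lambda_1$. It is thus a $(\delta,\lambda_1)$-rung at some later update $k_0$. Apply Proposition 3.1 with
$$c_k=0,\qquad \mu=\ell^{(0)}=\lambda_1,\qquad \bar\ell=\lambda_p,$$
taking $v^{(n)}$ to be an eigenvector for $\lambda_p$. After the last stage, wait $\tau$ updates and switch to $e_k=\Gamma r_k$. The iterates remain multiples of $v^{(n)}$, and their amplitudes obey Lemma A.1 with $\ell'_k=\ell_\Gamma$ from then on. This proves (i).

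**Part (ii).** Write $\ell=\ell_\Gamma$ and $\vartheta=\vartheta(\ell)$, and define $\|y\|_\vartheta^2=\sum_{k\ge0}\vartheta^{-2k}\|y_k\|^2$. Superscripts $-$ and $+$ denote projection onto eigenvalues at most $\lambda_p$ and above $\lambda_p$, respectively. Suppose $\limsup\|x_k\|^{1/k}<\vartheta$. All weighted norms below are then finite.

*Low modes.* Set $x_k=x_0$ and $u_k=0$ for $k<0$. For every integer $k$, we have $x_{k-\tau}=-\sum_{i\ge-\tau}u_{k+i}$. Also $\sum_{i\ge-\tau}\vartheta^i=1/(\eta\ell)$. Young's convolution inequality gives
$$S:=\Big(\sum_{k\in\mathbb Z}\vartheta^{-2k}\|x^-_{k-\tau}\|^2\Big)^{1/2}\le\frac{\|u^-\|_\vartheta}{\eta\ell}.$$
Keeping only the terms $k\ge-1$ shows that
$$(\eta\lambda_pS)^2\ge\|r^-\|_\vartheta^2+(\eta\lambda_p\vartheta)^2\|x_0^-\|^2.$$
Hence $\|e^-\|_\vartheta\ge\|u^-\|_\vartheta-\|r^-\|_\vartheta\ge\Gamma\eta\lambda_pS$. Substituting into the anchor inequality $\|e\|_\vartheta^2\le\Gamma^2\|r\|_\vartheta^2$ yields
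$$\|e^+\|_\vartheta^2+(\Gamma\eta\lambda_p\vartheta)^2\|x_0^-\|^2\le\Gamma^2\|r^+\|_\vartheta^2. \tag{8}$$
If $p=m$, this forces $x_0=0$ and the proof is complete.

*High modes.* Let $\lambda\ge\lambda_{p+1}$ be an eigenvalue, so that $\lambda>\ell$. In its eigenspace,
$$x_k=P_k(\lambda)x_0+\sum_{j=0}^{k-1}G_{k-1-j}e_j,$$
where $G_n=0$ for $n<0$, $G_0=1$, and $G_{n+1}=G_n-\eta\lambda G_{n-\tau}$ for $n\ge0$.

For $n\ge0$ we have $G_n=P_{\max\{0,n-\tau\}}(\lambda)>0$. Its successive ratios tend to $\vartheta(\lambda)<\vartheta$. Summing the recursion against $\vartheta^{-n}$ gives
$$\sum_{n\ge0}\vartheta^{-n}|G_n|=\frac{\vartheta^{\tau+1}}{\eta(\lambda-\ell)}.$$
By Young's inequality, the map from $e$ to its contribution to $r$ has weighted norm at most $\lambda/(\lambda-\ell)$. The strict gap means that $\Gamma':=1-\ell/\lambda_{p+1}>\Gamma$. Summing over eigenspaces, we obtain
$$\|r^+\|_\vartheta\le\|e^+\|_\vartheta/\Gamma'+C\|x_0^+\|,$$
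with $C$ independent of the trajectory.

By (8), $\|e^+\|_\vartheta\le\Gamma\|r^+\|_\vartheta$, so $\|r^+\|_\vartheta\le C'\|x_0^+\|$. Using (8) again gives $\|x_0^-\|\le C''\|x_0^+\|$. The required cone is therefore $\{\|x_0^-\|>C''\|x_0^+\|\}$. □

### B.4 Proof of Corollary 4.1

Choose $\Gamma_-<\Gamma<\Gamma_+$ with the same index $p$, a strict gap, and factors within $\epsilon$ of $\vartheta(\ell_\Gamma)$. We have $\|\nabla F(x)-Ax\|=o(\|Ax\|)$. Hence, inside a small ball, a $\Gamma_-$-anchored trajectory for $f$ is $\Gamma$-anchored for $F$. Likewise, a $\Gamma$-anchored trajectory for $F$ is $\Gamma_+$-anchored for $f$.

The trajectory built in part (i) has $\|x_k\|\le\|x_0\|$. Inequality (5) uses only smoothness, and it gives $F(x_k)\le F(x_0)$ for every anchored trajectory of $F$. By strong convexity, both kinds of trajectory stay in the ball when $x_0$ is small. Apply Theorem 4.1 with $\Gamma_\pm$. □

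### B.5 Proof of Theorem 4.2

Normalize $\|x_0\|=1$ and set $\gamma=(\gamma_0+\Gamma)/2$. Constants in the lemma and in part (i) depend only on $\gamma_0$ and $\Gamma$.

**Lemma B.1.** *Under Assumption 4.1, if $n\ge C\sqrt\kappa\log(2\kappa/\omega)$, then $\mathcal K_n$ contains a $(\gamma,\ell)$-rung for every $\ell\in[\mu,\sqrt{\mu L}]$.*

*Proof.* Put $\gamma_1=(\gamma_0+\gamma)/2$ and $g(\lambda)=\lambda^2/(\lambda^2+(\lambda-\ell)^2)$. Then
$$g\ge\frac1{1+\gamma_0^2}\ \text{ on }S_0=\{|\lambda-\ell|\le\gamma_0\lambda\},\qquad g\le\frac1{1+\gamma_1^2}\ \text{ on }S_1=\{|\lambda-\ell|>\gamma_1\lambda\}.$$
The function $y^4/(y^4+(y^2-1)^2)$ is Lipschitz on $\mathbb R$. Hence $\varphi\mapsto g(L\sin^2(\varphi/2))$ is $O(\sqrt\kappa)$-Lipschitz.

Jackson's theorem approximates an even, $2\pi$-periodic, $M$-Lipschitz function within $O(M/j)$ by a cosine polynomial of degree $j$ (Cheney, 1966). It therefore gives a polynomial $\tilde g(\lambda)$ of degree $O(\sqrt\kappa)$ within any prescribed constant of $g$ on $[0,L]$. Subtracting its value at zero at most doubles the error. We may thus assume $\tilde g(0)=0$ and $\sup_{S_1}|\tilde g|\le\theta\inf_{S_0}\tilde g$ on $[0,L]$, for a constant $\theta<1$.

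The vector $v=\tilde g(A)^Nx_0$ is nonzero and satisfies $\|\Pi_{S_1}v\|\le\theta^N\|v\|/\omega$. Therefore
$$\|(A-\ell)v\|\le\gamma_1\|Av\|+L\|\Pi_{S_1}v\|\le(\gamma_1+\kappa\theta^N/\omega)\|Av\|.$$
Take $N=O(\log(2\kappa/\omega))$ and normalize $v$. □

**Part (i).** If $\sqrt\kappa<24/(1-\gamma_0)$, the base method already meets the bound. Otherwise run Algorithm 1 with
$$k_1=\big\lceil C_1(\tau+1)\sqrt\kappa\log(\kappa(\tau+1)/\omega)\big\rceil.$$
Put $t=k/((\tau+1)\sqrt\kappa)$, so that $\eta\bar\ell k=t/8$. On $[\mu,L]$, we have $|V_k|\le2e^{-2n_k/\sqrt\kappa}$. Lemma A.4(d), Assumption 4.1 at $\ell=\mu$, and the exponential bounds on $P_k$ give
$$\|c_k\|\le4e^{-t},\qquad \|z_k\|\ge\omega e^{-t/64},\qquad \|\Pi_{[\bar\ell/4,L]}z_k\|\le e^{-t/32}.$$
In particular, $\hat\ell_k\le\bar\ell/4+L\omega^{-2}e^{-t/32}$. Choose $C_1$ large enough that Lemma B.1 applies to $\mathcal K_{n_{k_1}}$ and, for all $k\ge k_1$,
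$$\hat\ell_k\le\bar\ell,\qquad \|c_k\|\le\frac{\delta^2\eta\mu}4\cdot\frac\omega2e^{-3t/8}. \tag{9}$$
Then $w_k=z_k-c_k$ satisfies $\frac\omega2e^{-3t/8}\le\|w_k\|\le2$.

By Lemma A.3, some $k\in[k_1,k_1+4/(\delta^2\eta\mu)]$ has $\|(A-\hat\ell_k)z_k\|\le\frac\delta2\|Az_k\|$. For this $k$, (9) gives
$$\|(A-\hat\ell_k)w_k\|\le\tfrac\delta2\|Aw_k\|+2L\|c_k\|\le\delta\|Aw_k\|.$$
Step 1 therefore ends by this update, and Step 2 produces rungs by Lemma B.1.

For $k\ge k_0$, Lemma A.1 gives
$$a_k\ge\|w_{k_0}\|e^{-3\eta\bar\ell(k-k_0)}\ge\tfrac\omega2e^{-3t/8}.$$
By (9) and Proposition 3.1, the trajectory is anchored.

The stages last at most $\sum_{i\ge0}11/(\delta^2\eta\mu(1+\delta)^i)=O((\tau+1)\kappa)$ updates in total. Hence $\ell_{s_k}=\bar\ell$ from some $k_2=k_1+O((\tau+1)\kappa)$ onward. For $k\ge k_2$,
$$\|x_k\|\le2a_k\le4\exp\Big(-\frac{k-k_2}{8(\tau+1)\sqrt\kappa}\Big).$$
The claim follows because $\sqrt\kappa\log\kappa\le2\kappa$.

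**Part (ii).** Let $\mathfrak a$ be the arcsine probability measure on $[\mu,L]$. Let $\mathfrak m$ be $\mathfrak a/\kappa$ plus an atom of mass $1-1/\kappa$ at $\mu$. Take $A$ to be multiplication by $\lambda$ on $L^2(\mathfrak m)$, and take $x_0=1$. The density of $\mathfrak a$ is at least $2/(\pi L)$. Hence $\mathfrak m([\ell,(1+\gamma_0)\ell])\ge\gamma_0/(2\kappa^2)$ for $\ell\in[\mu,\sqrt{\mu L}]$, which verifies Assumption 4.1.

Suppose $\|x_k\|\le\epsilon\le1/2$. Since $f(x_0)\le\mu$, Lemma A.5 gives
$$\tfrac14\le\|x_k-x_0\|^2\le k\sum_{j<k}\|u_j\|^2\le3k\eta\mu.$$
Thus $k\ge\frac23(\tau+1)\kappa$.

The second term follows from the classical degree argument, used for delays by Arjevani et al. (2020). By Lemma A.4, $\deg Q_k\le n:=\lceil k/(\tau+1)\rceil$. Expand $Q_k$ in the orthonormal Chebyshev basis of $L^2(\mathfrak a)$ and apply Cauchy–Schwarz:
$$1=Q_k(0)^2\le(2n+1)\Big(\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\Big)^{2n}\int Q_k^2\,d\mathfrak a\le(2n+1)e^{8n/\sqrt\kappa}\kappa\epsilon^2.$$
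Because $n\ge2\kappa/3$, we have $\log(\kappa(2n+1))=O(\sqrt n)=O(n/\sqrt\kappa)$. Therefore $n\ge c\sqrt\kappa\log(1/\epsilon)$. Since $k\ge(\tau+1)n/2$, averaging the two lower bounds proves (ii). □

## C PROOF OF THEOREM 4.3

Rescale so that $L=1$, and fix an integer $N>2\nu+1$. We use the following estimate. Suppose $\|\Pi_{[0,\lambda]}y\|\le g\lambda^a+g'$ for all $\lambda>0$, and $|H(\lambda)|\le\min\{1,(T\lambda)^{-M}\}$ with $M>a>0$. Splitting the spectrum at the points $2^i/T$ gives
$$\|H(A)y\|\le C_{M,a}(gT^{-a}+g'). \tag{10}$$

The Fejér polynomial $F_n$ is defined by $F_n(\sin^2\varphi)=\sin^2(n\varphi)/(n^2\sin^2\varphi)$. It has degree $n-1$ and $F_n(0)=1$. On $[0,1]$,
$$0\le F_n\le\min\{1,(n^2\lambda)^{-1}\},\qquad 1-F_n\le2n^2\lambda.$$
The last bound follows from Markov's inequality $\|H'\|_\infty\le2(\deg H)^2\|H\|_\infty$ on $[0,1]$.

### C.1 Upper bound

If $\beta\ge\nu$, the base method suffices, by (10) and $P_k\le e^{-\eta\lambda k}$. Assume $\sigma:=\nu-\beta>0$, so that $\alpha=\nu+\sigma$. Corrections start at an update $K\ge2\tau+1$, chosen below. Constants hidden in $\lesssim$ and $\gtrsim$ are independent of $k$, $\lambda$, $K$, and the delay sequence.

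**Construction.** For $k$ a power of two, put
$$R_k=1-(1-F_n^N)^N,\qquad n=\lceil k/(8N^2(\tau+1))\rceil.$$
Interpolate linearly in $k$ between consecutive powers of two. Then $\deg R_k\le k/(4(\tau+1))$ and $0\le R_k\le1$, and
$$R_k+k|R_{k+1}-R_k|\lesssim\min\{1,(k^2\lambda)^{-N}\},\qquad 1-R_k\lesssim(k^2\lambda)^N. \tag{11}$$
Set $\psi_k=1$ for $k\le K$. For $k\ge K$, define
$$\chi_k=1-(K/k)^{2\sigma},\qquad \psi_{k+1}=\psi_k+\chi_k(R_{k+1}-R_k).$$
The rule commits $x_k=Q_k(A)x_0$, where
$$Q_k=P_k+(\psi_k-1)\widetilde P_k.$$
For $k\ge1$, the added term vanishes at zero and has degree at most $3k/(4(\tau+1))<D_k$. By Lemma A.4, this is a history rule.

**Size of the multiplier.** For $k\ge K$, summation by parts gives
$$\psi_k=(1-\chi_k)+\chi_kR_k+\sum_{j=K+1}^k(\chi_j-\chi_{j-1})(1-R_j). \tag{12}$$
All terms are nonnegative, and $0\le\psi_k\le2$. Since $\chi_j-\chi_{j-1}\lesssim K^{2\sigma}j^{-2\sigma-1}$, splitting the sum at $j=\lambda^{-1/2}$ and using (11) yields
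$$\psi_k\lesssim R_k+K^{2\sigma}(k^{-2\sigma}+\lambda^\sigma). \tag{13}$$

Choose $C_0$ so that $R_j(\lambda)\le1/2$ for $j\ge C_0\lambda^{-1/2}$, and let $J=\max\{K,\lceil C_0\lambda^{-1/2}\rceil\}$. In (12), keep the first term and the summands with $j>J$. This gives
$$\psi_k\ge\tfrac12(1-\chi_J)\gtrsim\min\{1,(K^2\lambda)^\sigma\}. \tag{14}$$
The same bound holds trivially for $k<K$.

**The anchor.** Let $X_j=(\psi_jP_j)(A)x_0$. Lemma A.4(d) gives $\|x_j-X_j\|\le e^{-j/(6(\tau+1))}\|x_0\|$. Fix $k\ge K$ and put $s=s_k$, so that $s\ge k/2$. Then
$$X_{k+1}-X_k+\eta AX_s=\big[(\psi_{k+1}-\psi_k)P_{k+1}+\eta\lambda(\psi_s-\psi_k)P_s\big](A)x_0.$$
By (10) and (11), this vector has norm $\lesssim k^{-2\nu-1}$. Hence $\|e_k\|\le Ck^{-2\nu-1}$.

Put $\theta=(c_1/2c_2)^{1/\nu}$. The projection of $x_0$ onto the band $(\theta/k,1/k]$ has norm at least $c_1k^{-\nu}/2$. On that band, $P_s\ge e^{-3\eta}$, and (14) gives $\psi_s\gtrsim(K/k)^\sigma$. Thus $\|AX_s\|\gtrsim K^\sigma k^{-\nu-\sigma-1}$, and
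$$\|r_k\|\ge(cK^\sigma k^\beta-C)k^{-2\nu-1}.$$
The constants $c,C$ do not depend on $K$. For $K$ large enough, $\|e_k\|\le\Gamma(k+1)^{-\beta}\|r_k\|$ therefore holds for all $k\ge K$. Earlier corrections vanish.

**The rate.** Fix this $K$. For $b\in\{0,\frac12\}$, estimates (10), (11), and (13) give
$$\|A^bx_k\|=O\big(k^{-2\nu-2b}+k^{-2\sigma-\nu-b}+k^{-\sigma-\nu-b}\big)=O(k^{-\alpha-b}).$$
This proves (i).

### C.2 Lower bound

Let $A$ be multiplication by $\lambda$ on $L^2[0,1]$, and let $x_0=\lambda^{\nu-1/2}$. Assumption 4.2 holds. For distinct exponents $q,q_1,\dots,q_n>-1/2$, Müntz's formula (Cheney, 1966) gives the distance from $\lambda^q$ to the span of the $\lambda^{q_j}$ as
$$(2q+1)^{-1/2}\prod_j\frac{|q-q_j|}{q+q_j+1}.$$
Hence every polynomial $Q$ with $Q(0)=1$ and degree at most $n$, where $n\ge1$, satisfies
$$\|Q(A)x_0\|\ge\frac1{\sqrt{2\nu}}\prod_{j=1}^n\frac j{j+2\nu}\ge\frac{(en)^{-2\nu}}{\sqrt{2\nu}}. \tag{15}$$
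Suppose an anchored history trajectory has $f(x_k)=o(k^{-2\alpha-1})$. We will filter its iterates to contradict (15).

Lemma A.5 and Cauchy–Schwarz on dyadic blocks give $\sum_{j\ge k}\|u_j\|=o(k^{-\alpha})$. The iterates converge, and their limit is zero because $A$ is injective. Thus
$$\epsilon_k:=\sup_{j\ge k}j^\alpha\|x_j\|\to0.$$
Since $\|r_j\|\le\|u_j\|/(1-\Gamma)$ and $\alpha+\beta\ge2\nu$, we also have
$$E_k:=\sum_{j\ge k}\|e_j\|=o(k^{-2\nu}).$$

We claim that, uniformly in $\lambda>0$,
$$\|\Pi_{[0,\lambda]}x_k\|\le2\epsilon_k\lambda^\alpha+o(k^{-2\nu}). \tag{16}$$
This is immediate for $\lambda\ge1/k$. For $\lambda<1/k$, put $T=\lceil1/\lambda\rceil$ and $M_n=\max_{n\le j\le T}\|\Pi_{[0,\lambda]}x_j\|$. Project the identity $x_j=x_T-\sum_{i=j}^{T-1}(r_i+e_i)$ and use $\eta\lambda T\le1/4$. For $\tau+1\le n\le k$, this gives
$$M_n\le\epsilon_k\lambda^\alpha+E_n+\tfrac14M_{n-\tau-1}.$$
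Iterating $n_k$ times from $n=k$ yields
$$M_k\le\tfrac43\big(\epsilon_k\lambda^\alpha+E_{\lceil k/2\rceil}\big)+4^{-n_k}\sup_j\|x_j\|,$$
which proves (16).

Finally, apply (10) with $H=F_k^N$ and $T=k^2$. Since $\nu\le\alpha<N$,
$$\|(F_k^NQ_k)(A)x_0\|\le C\epsilon_kk^{-2\alpha}+o(k^{-2\nu})=o(k^{-2\nu}).$$
The polynomial $F_k^NQ_k$ has value one at zero and degree at most $(N+1)k$. This contradicts (15). □

## D LIMITATIONS

The history rules assume one shared quadratic objective, exact gradients, and no RMS rescaling. Corollary 4.1 extends only the attainable factor to other objectives and does not supply a history rule for them. The results describe what the anchor permits. They do not show that HERA's short-window least-squares coefficients attain these rates.

The constructions use the full history and exact arithmetic, and they recover new directions from exponentially small components. Their constants grow as $\Gamma$ decreases. We report no experiments, and a numerically stable version with bounded memory remains open. Theorem 4.1(ii) concerns an open cone of starting points and excludes the finitely many budgets at which a gap is exactly critical.
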